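# REAL-VALUED CONVEX EXTENSIONS FROM NON-CONVEX DOMAINS

Claude

*Autonomous unpublished manuscript*

A function on an arbitrary subset of $\mathbb R^n$ is shown to have a real-valued convex extension to $\mathbb R^n$ as soon as it has one to every one-point enlargement of its domain. Necessary and sufficient conditions are also given for real-valued extension in arbitrary linear spaces, and for continuous extension in separable normed spaces. The finite-dimensional result is applied to choice under risk.

## 1. Introduction

Peters and Wakker (1987) proved that a convex function on any subset of a linear space has a convex extension to the whole space. Their extension equals $+\infty$ outside the convex hull of the domain, and may equal $-\infty$ inside it. A utility, a cost or a value should be finite, however, and their examples show that a finite extension need not exist.

This paper determines when it does, using only the values of the function and with no assumption on the domain. The main theorem is in section 2. In $\mathbb R^n$ it says that the points of the space can be tested one at a time, by an explicit formula. In countable dimension, and for continuous extension in separable normed spaces, a test on neighbourhoods takes the place of the test on points. The same section shows that these restrictions on the space cannot be dropped. Section 3 contains an application to choice from menus, and section 4 a conclusion.

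## 2. The real-valued extension theorem

Throughout, $V$ is a real linear space, $T$ a non-empty subset of $V$, and $\mathbb N=\{1,2,\dots\}$. A convex set $W$ is *absorbing* if for every $x\in V$ it contains $\varepsilon x$ for some $\varepsilon>0$. As in Peters and Wakker (1987), $f:T\to\mathbb R$ is *convex* if $f(t)\le\sum p_jf(t^j)$ whenever $t\in T$ is a convex combination $\sum p_jt^j$ of elements of $T$. Their maximal convex extension is
$$\tilde f(x)=\inf\Big\{\sum p_jf(t^j): x \text{ is a convex combination } \sum p_jt^j \text{ of elements of } T\Big\}.$$
We need a bound from the other side.

**Definition 1.** The *lower function* of $f$ is
$$\underline f(x)=\sup\Big\{f(t)+\sum_{j=1}^m\lambda_j\big(f(t)-f(t^j)\big):\ x=t+\sum_{j=1}^m\lambda_j(t-t^j)\Big\},\tag{1}$$
where $m\ge0$, $\lambda_j\ge0$, $t,t^j\in T$, and $\sup\emptyset=-\infty$.

Thus $\underline f=-\infty$ outside the affine hull $\operatorname{aff}(T)$. Let $f$ be convex and $\mu\in\mathbb R$. Putting $\lambda_j=p_j/p_0$, we see that $\underline f(x)\le\mu$ if and only if
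$$f(t)\le p_0\mu+\sum p_jf(t^j)\quad\text{for all convex combinations } t=p_0x+\sum p_jt^j \text{ with } t,t^j\in T.\tag{2}$$
The case $p_0=0$ of (2) is just convexity of $f$. It follows that $\underline f\le\tilde f$, that $\underline f=f$ on $T$, and that every real-valued convex extension of $f$ is at least $\underline f$ on its domain.

For convex $T$, formula (1) reduces to the case $m=1$, which Dragomirescu and Ivan (1992) used to construct smallest convex extensions. For non-convex $T$ the lower function need not be convex, as $T=\{0,1\}\subset\mathbb R$ already shows. So it cannot itself serve as the extension.

**Theorem 1 (real-valued extension theorem).** *Let $f:T\to\mathbb R$ be convex.*

*(a) Let $C\supset T$ be a finite-dimensional, relatively open convex set, for instance $C=V=\mathbb R^n$. The following are equivalent:*

- *(i) $f$ has a convex extension $C\to\mathbb R$.*
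- *(ii) For every $x\in C$, $f$ has a convex extension $T\cup\{x\}\to\mathbb R$.*
- *(iii) $\underline f(x)<\infty$ for every $x\in C$.*

*(b) Let $V$ have at most countable algebraic dimension. Then $f$ has a convex extension $V\to\mathbb R$ if and only if for every $x\in V$ there is an absorbing convex set $W$ such that $\underline f$ is bounded above on $x+W$.*

*(c) Let $V$ be normed, and let $\operatorname{conv}(T\cup S)$ be dense for some countable set $S$, as is the case if $V$ is separable. Then $f$ has a continuous convex extension $V\to\mathbb R$ if and only if there is $r>0$ such that $\underline f$ is bounded above on each ball of radius $r$.*

*(d) Let $V$ be arbitrary. Then $f$ has a convex extension $V\to\mathbb R$ if and only if $V$ is the union of absorbing convex sets $U_1\subset U_2\subset\cdots$, on each of which $\underline f$ is bounded above.*

Earlier criteria restrict the domain or require more data. Schulz and Schwartz (1979) treat convex $T\subset\mathbb R^n$, by a condition on subgradients. Yan (2014, Theorems 4.1 and 4.2) treats bounded convex subsets of $\mathbb R^n$, possibly with an interior part removed. Azagra, Ferrera, Gómez-Gil and Mudarra (2018) allow any subset of a Banach space, but the subdifferential of the extension must be prescribed on it.

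For a continuous convex function on a closed subspace $T$ of a Banach space, Borwein, Montesinos and Vanderwerff (2006, Corollary 4.10) obtain a continuous convex extension if $V/T$ is separable. This is the special case of (c) in which $\underline f$ is $f$ on $T$ and $-\infty$ elsewhere. De Bernardi and Veselý (2014) consider subspaces of more general topological spaces. Part (d), and Step 1 below, adapt to arbitrary domains the subspace criteria of Borwein et al. (2006, Lemma 4.7) and Veselý and Zajíček (2010, Theorem 4.1). The principal new statements are (a), (b) and (c).

*Proof.* *Step 1: a convex majorant of $\underline f$ suffices.* Let $C$ be $V$, or a set as in (a). Suppose that $g:C\to\mathbb R$ is convex and $g\ge\underline f$ on $C$. We show that $f$ has a convex extension $F:C\to\mathbb R$ with $F\le g$.

Let $E\subset C\times\mathbb R$ be the convex hull of the epigraphs of $f$ and $g$, and put $F(x)=\inf\{\mu:(x,\mu)\in E\}$. Then $F$ is convex, $F\le g$, and $F\le f$ on $T$. Let $(t,\mu)\in E$ with $t\in T$. Since $g$ is convex, there is a convex combination with
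$$t=p_0y+\sum p_jt^j,\qquad \mu\ge p_0g(y)+\sum p_jf(t^j),\qquad y\in C,\ t^j\in T.$$
By (2), $\mu\ge f(t)$. So $F$ extends $f$.

To exclude the value $-\infty$, let $x\in C$ and $t\in T$. Write $t=\lambda x+(1-\lambda)y$ with $y\in C$ and $0<\lambda<1$. Then $f(t)\le\lambda\mu+(1-\lambda)g(y)$ whenever $(x,\mu)\in E$, so $F(x)>-\infty$.

*Step 2: bounds on $\underline f$ spread towards $T$.* We show that if $\underline f\le M$ on a non-empty convex set $K$, then
$$\underline f\le M\quad\text{on}\quad\operatorname{conv}\big(K\cup\{\tilde f<M\}\big).\tag{3}$$
We may assume that the convex set $\{\tilde f<M\}$ is non-empty. A point of the hull in (3) then has the form $x=\lambda y+(1-\lambda)\sum q_is^i$. Here $y\in K$, $0\le\lambda\le1$, and $\sum q_is^i$ is a convex combination of elements of $T$ with $\sum q_if(s^i)<M$. Given $t=p_0x+\sum p_jt^j$ as in (2), substitute for $x$ and apply (2) at $y$. This gives
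$$f(t)\le p_0\lambda M+p_0(1-\lambda)\sum q_if(s^i)+\sum p_jf(t^j)\le p_0M+\sum p_jf(t^j).$$
Hence $\underline f(x)\le M$.

*Step 3: proof of (a).* Clearly (i) implies (ii), and (ii) implies (iii). Assume (iii). We work in $\operatorname{aff}(C)$, identified with a Euclidean space, and put $A=\operatorname{aff}(T)$.

Let $D$ be the relative interior of a simplex that has its vertices in $T$ and spans $A$. Then $\tilde f$ is bounded above on $D$. Let $x\in C\cap A$ and $u\in D$. As $C$ is open, $x=\lambda y+(1-\lambda)u$ for some $y\in C\cap A$ and $0<\lambda<1$. By (3) with $K=\{y\}$, $\underline f$ is bounded above on $\lambda y+(1-\lambda)D$, which is a neighbourhood of $x$ in $A$. Outside the closed set $A$ we have $\underline f=-\infty$. So $\underline f$ is bounded above on every compact subset of $C$.

Choose non-empty compact convex sets $K_k$ with union $C$ and $K_k\subset\operatorname{int}K_{k+1}$. Let $M\in\mathbb R$ be an upper bound for $\underline f$ on $K_2$. On $K_{k+2}\setminus K_{k+1}$ the distance to $K_k$ is bounded away from zero, so there is $N_k\ge0$ with $M+N_k\operatorname{dist}(\cdot,K_k)\ge\underline f$ on that set. Put
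$$g(x)=M+\sum_{k\ge1}N_k\operatorname{dist}(x,K_k).\tag{4}$$
At each $x\in C$ only finitely many terms are non-zero. Thus $g$ is a real-valued convex majorant of $\underline f$ on $C$, and Step 1 gives (i).

*Step 4: proof of (d).* If $F$ is a real-valued convex extension, take $U_k=\{F<F(0)+k\}$. Conversely, let $\underline f\le M_k$ on $U_k$, with $M_k\ge0$. Let $\gamma_k(x)=\inf\{\lambda>0:x\in\lambda U_k\}$, which is real-valued and convex. Put
$$g=M_1+\sum_{k\ge1}M_{k+1}\max\{2\gamma_k-1,0\}.\tag{5}$$
The $k$th term vanishes at $x$ once $2x\in U_k$. So $g$ is real-valued and convex, and $g=M_1$ on $\frac12U_1$. On $U_1$ we have $g\ge M_1$. On $U_{k+1}\setminus U_k$ we have $\gamma_k\ge1$, and so $g\ge M_{k+1}$. Hence $g\ge\underline f$, and Step 1 applies.

*Step 5: proof of (b).* If $F$ is a real-valued convex extension, take $W=\{y:F(x+y)<F(x)+1\}$. Conversely, let $W_x$ be the set given for $x$. Choose polytopes $P_1\subset P_2\subset\cdots$ that contain $0$ and have union $V$.

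For $x\in P_j$, the set $x+\frac12W_x$ contains a neighbourhood of $x$ in the finite-dimensional span of $P_j$. So finitely many of these sets cover $P_j$. Let $W^j$ be the intersection of the corresponding sets $\frac12W_x$. It is absorbing and convex, and $\underline f$ is bounded above on $P_j+W^j$. Put
$$U_k=\bigcap_{j\ge k}(P_j+W^j).$$
These convex sets increase, $U_k\supset P_k$, and $\underline f$ is bounded above on $U_k$. If $x\in P_k$ and $\varepsilon>0$ is small, then $\varepsilon x\in W^j$ for $j<k$ and $\varepsilon x\in P_j$ for $j\ge k$. So $U_1$ is absorbing, and (d) applies.

*Step 6: proof of (c).* Let $B$ be the open unit ball. A continuous convex extension is bounded above on $2rB$ for some $r>0$. It is then bounded above on each ball $x+rB=\frac12(2x)+\frac12(2rB)$, and so is $\underline f$.

Conversely, let $S=\{s^1,s^2,\dots\}$, where we may assume $s^1=0$. The compact set $P_k=\operatorname{conv}\{s^1,\dots,s^k\}$ is covered by finitely many balls of radius $r/2$. So $\underline f$ is bounded above on $P_k+\frac r2B$, and by (3) also on
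$$U_k=\operatorname{conv}\big((P_k+\tfrac r2B)\cup\{\tilde f<k\}\big).$$
The union of these increasing sets is convex, and contains $\operatorname{conv}(T\cup S)$ and $\frac r2B$. By density, every point of $V$ is the midpoint of a point of the former set and a point of the latter. So the union is $V$. Step 4 now gives a real-valued convex extension that is bounded above on $\frac r4B$, and is therefore continuous. Q.E.D.

If the convex hull of the domain has an interior in the appropriate sense, the test on points remains valid in (b) and (c).

**Corollary 1.** *The condition in (b) can be replaced by "$\underline f<\infty$ on $V$" if $\operatorname{conv}(T)-u$ is absorbing for some $u$. The same holds for the condition in (c) if $\tilde f$ is bounded above on some ball.*

*Proof.* In the first case, convexity of $\tilde f$ along segments from $u$ shows that $W=\{\tilde f<M\}-u$ is absorbing for $M>\tilde f(u)$. In the second case let $u+W$ be the ball, with centre $u$. By (3) with $K=\{2x-u\}$, $\underline f$ is bounded above on $x+\frac12W$ for each $x$. Q.E.D.

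In $\mathbb R^n$, only $n+1$ observations have to be compared at a time.

**Corollary 2.** *If $V=\mathbb R^n$ and $f$ is convex, the supremum in (1) can be restricted to $m\le n$.*

*Proof.* Suppose that $m>n$ and all $\lambda_j>0$. Take $\mu\ne0$ with $\sum\mu_j(t-t^j)=0$, and choose its sign so that $d=\sum\mu_j(f(t)-f(t^j))\ge0$. If all $\mu_j\ge0$, convexity gives $d=0$, and we replace $\mu$ by $-\mu$. So we may assume that some $\mu_j<0$. Replace $\lambda$ by $\lambda+s\mu$, increasing $s$ from zero until a coefficient vanishes. This preserves $x$ and does not lower the value in (1). Repeat until $m\le n$. Q.E.D.

The proof of Theorem 1 also gives the best bounds for an unobserved value.

**Corollary 3.** *Let $C\subset\mathbb R^n$ be open and convex, and let the conditions in (a) hold. Let $F$ range over the convex extensions $C\to\mathbb R$ of $f$. Then, for $x\in C$,*
$$\inf_FF(x)=\limsup_{y\to x}\underline f(y),\qquad\sup_FF(x)=\liminf_{y\to x}\tilde f(y),$$
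*where $y=x$ is allowed in the limits.*

*Proof.* Every $F$ is continuous and lies between $\underline f$ and $\tilde f$, so $F(x)$ lies between the two limits. If $M\in\mathbb R$ exceeds the first limit, take small balls about $x$ for $K_1$ and $K_2$ in (4). The resulting extension has $F(x)\le g(x)=M$.

The convex function $\tilde f$ is proper, so the second limit is the supremum of $a(x)$ over the affine functions $a\le\tilde f$ [Rockafellar (1970, sect. 12)]. For each such $a$, the function $\max\{F,a\}$ is again a convex extension. Q.E.D.

We turn to the limits of Theorem 1. Say that an affine function $a$ *supports* $f$ at $t\in T$ if $a\le f$ on $T$ and $a(t)=f(t)$. A function that has a support at every point is convex. If $a$ supports $f$ at $t$, then every expression in (1) with this $t$ is at most $a(x)$. So to bound $\underline f$ on a set, it suffices to find supports at all $t\in T$ with a common upper bound on that set.

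Note also that if $f\ge0$ is convex and $\underline f(x)<\infty$, then $f$ has a convex extension $T\cup\{x\}\to\mathbb R$. Indeed, the value $\max\{0,\underline f(x)\}$ lies between $\underline f(x)$ and $\tilde f(x)$.

The first example shows that a single boundary point destroys (a).

**Example 1.** Let $C\subset\mathbb R^2$ be convex, with non-empty interior, and suppose that it contains one of its boundary points. Choose affine coordinates in which this point is $(0,0)$, while $(1,0)$ and $(1,1)$ are interior points. Let
$$T=\{(s,s^2):0<s\le1\},\qquad f(s,s^2)=1/s.$$
The set $T$ lies in the triangle spanned by the three points, on which every convex function $C\to\mathbb R$ is bounded above. So (i) fails.

For $N\ge-1/s^2$, the function
$$a(x)=2/s-x_1/s^2+N(2sx_1-x_2-s^2)$$
supports $f$ at $(s,s^2)$, because $1/\sigma-a(\sigma,\sigma^2)=(\sigma-s)^2\big(1/(\sigma s^2)+N\big)$.

Let $x\in C$. If $x_2<x_1$, take $N=-1/s^2$. Then
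$$a(x)=1+2(1-x_1)/s-(x_1-x_2)/s^2,$$
which is bounded above in $s$. If $x_1\le x_2$, then $x_2\ge0$. For otherwise $-x$ would be a positive multiple of a point of the segment from $(1,0)$ to $(1,1)$, and $(0,0)$ would be interior to $C$. Hence $2sx_1-x_2-s^2<0$ for $s\le\frac12$, and a large $N$ gives $a(x)\le0$. For $s>\frac12$, the choice $N=0$ keeps $a(x)$ bounded. So (iii) and (ii) hold.

The second example shows that in infinite dimension the extension problem is as hard as deciding whether a tree has an infinite branch. A *tree* is a set of finite sequences from $\mathbb N$ that contains all initial segments of its members.

**Example 2.** Let $I$ be the set of pairs $m=(k,\tau)$, where $k\in\mathbb N$ and $\tau$ is a finite sequence from $\mathbb N$ of length $|\tau|\ge1$. Let $V_0$ have a basis consisting of vectors $e_{k,i}$ ($k,i\in\mathbb N$) and $z_m$ ($m\in I$), with coordinate functions $\xi_{k,i}$ and $\zeta_m$. Let $Q$ be the set of vectors in $V_0$ with all coordinates in $[-2,2]$. Put
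$$w_{(k,\tau)}=\sum_{i\le|\tau|}e_{k,i}/\tau_i,\qquad T=\{z_m:m\in I\}\cup\{2z_m-w_m:m\in I\}\subset Q.$$

Let $R$ be a tree. Say that $\tau$ *dominates* if there is $\rho\in R$ of the same length with $\rho_i\le\tau_i$ for all $i$. Put $f_R(z_{(k,\tau)})=k$ if $\tau$ does not dominate, and $f_R=0$ at all other points of $T$.

Where $f_R$ vanishes, the zero function supports it. If $m=(k,\tau)$ and $f_R(z_m)=k$, consider
$$a_{m,i}=k\zeta_m+2k\tau_i\xi_{k,i}\quad(i\le|\tau|),\qquad b_m=k\zeta_m+2k\Big(1-\sum_{l\in I}\zeta_l\Big).$$
These functions equal $k$ at $z_m$ and are non-positive on the rest of $T$, so they support $f_R$ at $z_m$. We claim the following.

*First, $f_R$ is convex and its lower function is less than $\infty$ everywhere.* Given $x\in V_0$, choose $K$ such that all coordinates $\xi_{k,i}(x)$ and $\zeta_{(k,\tau)}(x)$ with $k>K$ vanish. For $k>K$ we have $a_{m,1}(x)=0$. For $k\le K$ we have $b_m(x)\le2K+3K\sum_l|\zeta_l(x)|$.

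*Second, if $R$ has an infinite branch $\beta$, then $f_R$ has a convex extension $V_0\to\mathbb R$.* For each $m=(k,\tau)$ with $f_R(z_m)=k$, choose $i$ with $\tau_i<\beta_i$. Then $a_{m,i}\le k|\zeta_m|+2k\beta_i|\xi_{k,i}|$. A vector has only finitely many non-zero coordinates, so the supremum of these supports and the zero function is finite everywhere. It is the required extension.

*Third, if $f_R$ has a convex extension $F:Q\to\mathbb R$, then $R$ has an infinite branch.* As $z_m$ is the midpoint of $w_m$ and $2z_m-w_m$, we have $F(w_m)\ge2f_R(z_m)$. Fix $k$ with $F(0)<2k$. Using
$$F(w+se)\le(1-s)F(w)+sF(w+e)\qquad(0\le s\le1),$$
choose $\tau_1,\tau_2,\dots$ successively so large that $F(\sum_{i\le n}e_{k,i}/\tau_i)<2k$ for every $n$. Then every $(\tau_1,\dots,\tau_n)$ dominates. So the $\rho\in R$ with $\rho_i\le\tau_i$ for all $i\le|\rho|$ form an infinite, finitely branching tree. By König's lemma it has an infinite branch.

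The third example concerns uncountable dimension. It uses a classical device, a function of two variables that no function of one variable can bound; compare Kakutani and Klee (1963).

**Example 3.** Let $V$ be an inner product space with an orthonormal family $(e_\alpha)$ indexed by the countable ordinals. Write $x_\alpha=\langle x,e_\alpha\rangle$. For each $\beta$, let $c(\cdot,\beta)$ be an injection of $\{\alpha:\alpha<\beta\}$ into $\mathbb N$. Let $T$ consist of the ball $\{\|x\|<\frac12\}$, on which $f=0$, and the points $e_\alpha+e_\beta$ with $\alpha<\beta$, at which $f=c(\alpha,\beta)$.

Suppose that $F:V\to\mathbb R$ is a convex extension. For some $M$, uncountably many $\alpha$ satisfy $F(2e_\alpha)\le M$. One of them, say $\beta$, is preceded by infinitely many others. For all of those, convexity gives $c(\alpha,\beta)\le M$, which contradicts injectivity.

Nevertheless $f$ is convex, and $\underline f$ is bounded above on each ball of radius $\frac14$. Where $f$ vanishes, the zero function supports it. At $e_\alpha+e_\beta$ it is supported by
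$$c(\alpha,\beta)\big(x_\alpha-N(1-x_\beta)\big)\quad\text{and}\quad c(\alpha,\beta)\big(x_\beta-N(1-x_\alpha)\big),\qquad N\ge1.$$
Let the ball have centre $y$. The set $J=\{\alpha:y_\alpha\ge\frac14\}$ is finite, and $x_\alpha\le\frac12$ on the ball for $\alpha\notin J$. So unless both $\alpha$ and $\beta$ are in $J$, one of the two supports is non-positive on the ball for large $N$. For the finitely many remaining pairs, take $N=1$.

Thus the countability assumptions in (b), (c) and Corollary 1 cannot be omitted, even in a Hilbert space. The next theorem collects what the examples show.

**Theorem 2.** *(a) Let $C$ be a convex set of dimension at least two. Statements (i) and (ii) of Theorem 1 are equivalent for all non-empty $T\subset C$ and all convex $f:T\to\mathbb R$ if and only if $C$ is finite-dimensional and relatively open.*

*(b) The criterion in Theorem 1(b) is valid for all $T$ and all convex $f$ if and only if $V$ has at most countable dimension.*

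*(c) Every infinite-dimensional $V$ contains a countable set $T$ for which the functions having a convex extension $V\to\mathbb R$ do not form a Borel subset of the product space $\mathbb R^T$.*

*Proof.* The "if" parts are in Theorem 1.

(a) Suppose that $C$ is not both finite-dimensional and relatively open. First let there be $z,y\in C$ with $z+\varepsilon(z-y)\notin C$ for all $\varepsilon>0$. Apply Example 1 in a plane through $z$, $y$ and a point of $C$ not on their line. Outside that plane $\underline f=-\infty$. So (ii) holds on all of $C$, while (i) fails.

If there are no such $z,y$, then $C-z$ is absorbing in its linear span for every $z\in C$. In finite dimension this would make $C$ relatively open, so $C$ is infinite-dimensional. Assume $0\in C$, and choose linearly independent $v_1,v_2,\dots$ with $\pm2^{j+1}v_j\in C$. With these as the basis in Example 2, we have $Q\subset C$. For any tree $R$ without an infinite branch, $f_R$ satisfies (ii) but not (i).

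(b) In uncountable dimension, declare an algebraic basis orthonormal and use Example 3.

(c) Embed the space $V_0$ of Example 2 in $V$. A convex function $V_0\to\mathbb R$ extends to $V$ by composition with a linear projection. So $f_R$ has a convex extension $V\to\mathbb R$ exactly when $R$ has an infinite branch. Give the set of trees the product topology. The map $R\mapsto f_R$ is continuous, because each value of $f_R$ depends on the membership in $R$ of finitely many sequences. But the trees with an infinite branch form a complete analytic set, which is not Borel [Kechris (1995, Theorem 27.1)]. Q.E.D.

## 3. An application to choice from menus

Let there be $n$ states of nature, and let $\Delta$ be the set of probability vectors that give positive probability to every state. An *act* is a vector $u\in\mathbb R^n$ of von Neumann–Morgenstern utilities. A *menu* is a non-empty, possibly infinite, set $A$ of acts. Its value at $\pi$ is
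$$v_A(\pi)=\sup_{u\in A}\pi\cdot u.$$

An observer does not know the menu, but has recorded its values $f(\pi)\in\mathbb R$ for $\pi$ in some non-empty set $T\subset\Delta$. A menu $A$ *explains* $f$ if $v_A=f$ on $T$. Such a menu may have infinite value at an unobserved $\pi$, and then it predicts no choice there. The next theorem shows that if this defect can be avoided at each $\pi$ separately, it can be avoided at all of them at once.

**Theorem 3.** *For $f:T\to\mathbb R$, the following are equivalent:*

- *(i) For every $\pi\in\Delta$, some menu explains $f$ and has finite value at $\pi$.*
- *(ii) Some menu explains $f$ and contains an optimal act for every $\pi\in\Delta$.*

*Proof.* Clearly (ii) implies (i). Assume (i). The value of a menu is a convex function, so $f$ is convex and has a convex extension $T\cup\{\pi\}\to\mathbb R$ for each $\pi\in\Delta$. By Theorem 1(a), it has a convex extension $F:\Delta\to\mathbb R$. Let
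$$A=\{u:\pi\cdot u\le F(\pi)\text{ for all }\pi\in\Delta\}.$$
Since $\Delta$ is relatively open, $F$ has an affine support at each of its points. Every affine function on $\Delta$ has the form $\pi\mapsto\pi\cdot u$. So $v_A=F$ on $\Delta$, and the supremum is always attained. Q.E.D.

Corollary 3 gives the best bounds on the values of the menus in (ii). Zero probabilities have to be excluded in Theorem 3. For $n=3$, take the closed simplex as $C$ in Example 1. The supports found there provide a menu as in (i) for every $\pi\in C$, yet no menu that explains $f$ has finite value on all of $C$.

## 4. Conclusion

The lower function decides whether the infinite values in the theorem of Peters and Wakker can be avoided. In $\mathbb R^n$ they can be avoided everywhere unless the data force the value $+\infty$ at some particular point. In countable dimension neighbourhoods must be tested instead of points, and in uncountable dimension even that test is insufficient. For extension to a convex set of dimension at least two that contains relative boundary points, we have shown that the test on points fails, but have not given a replacement.
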